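\documentclass[12pt]{amsart}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ze}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bW}{\overleftarrow{W}}


\title[Singularity of the Environment Seen by the Particle]{The Environment Seen by a Directed Polymer on a nonunimodular graph can be singular in the $L^2$ region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Moreno proved that, for directed polymers on $\ze^d$ in the $L^2$ region, the law of the environment seen by the particle converges in total variation. We determine how far this extends within weak disorder, for the simple random walk on a transitive graph in a non-constant i.i.d.\ environment with all exponential moments. On the grandparent graph it fails at every $\beta>0$ of the nonempty $L^2$ region: the law becomes singular with respect to the product measure, and its relative entropy grows linearly, at a rate of order $\beta^4$ for small $\beta$. For gaussian environments, the convergence holds in the whole weak disorder region if and only if the graph is unimodular.

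The main tool is an entropy $h(\beta)$ of the polymer. On a nonunimodular graph, weak disorder is equivalent to $h(\beta)>0$. In that region the relative entropy of the environment seen by the particle grows at rate $(\ell-h(\beta))^+$, where $\ell>0$ is the modular drift of the walk.
\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be an infinite connected graph of finite degree $D$, with vertex set $V$ and a root $o$. Let $\Gamma$ be a closed group of automorphisms of $G$ acting transitively on $V$. We write $P_x$ for the law of the simple random walk $\omega$ started at $x$, and $p$, $p_n$ for its one-step and $n$-step kernels. The environment $\{\eta(t,x):t\in\ze,\,x\in V\}$ is i.i.d.\ under $Q$. Throughout, it is non-constant and $\lambda(\beta)=\log Q(e^{\beta\eta(0,o)})$ is finite for all real $\beta$. We put
\[
\xi(t,x)=e^{\beta\eta(t,x)-\lambda(\beta)},\qquad \chi=Q(\xi^2)-1,\qquad
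\varphi(\beta)=Q(\xi\log\xi)=\beta\lambda'(\beta)-\lambda(\beta).
\]
For the standard gaussian law, $\varphi(\beta)=\beta^2/2$. For $m\le n$, the normalized partition functions are
\[
W_{m,n}(x,y)=P_x\Big[\prod_{t=1}^{n-m}\xi(m+t,\omega_t);\ \omega_{n-m}=y\Big],\qquad
W_{m,n}(x)=\sum_yW_{m,n}(x,y).
\]
The polymer measure $\mu^x_{m,n}$ has density $\prod_{t=1}^{n-m}\xi(m+t,\omega_t)/W_{m,n}(x)$ with respect to $P_x$.

The sequence $W_n=W_{0,n}(o)$ is a martingale for $\mathcal F_n=\sigma(\eta(t,\cdot):1\le t\le n)$. By Kolmogorov's zero-one law, its limit $W_\infty$ is either a.s.\ positive (weak disorder) or a.s.\ zero (strong disorder). Weak disorder holds in the $L^2$ region, where $\sup_nQ(W_n^2)<\infty$. With $u(t)=\sum_yp_t(o,y)^2$, an expansion over the meeting times of two walks gives
\begin{equation}\label{L2}
Q(W_n^2)=\sum_{k\ge0}\chi^k\sum_{0=t_0<\dots<t_k\le n}\ \prod_{i=1}^ku(t_i-t_{i-1}),
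\end{equation}
so this region contains every $\beta$ such that $\chi\sum_{t\ge1}u(t)<1$.

To define the environment seen by the particle, sample $\omega$ from $\mu^o_{0,N}$. Choose $\gamma\in\Gamma$ with $\gamma o=\omega_N$ uniformly, that is, according to the Haar measure of the compact stabilizer $\Gamma_o$. Set
\[
\eta_N(t,x)=\eta(N+t,\gamma x).
\]
Let $Q_N$ be the law of $\eta_N$, averaged over $\eta$, and let $q_N=dQ_N/dQ$. When $\omega$ is sampled from $\mu^o_{0,N+M}$ instead, we call the density $q_{N,M}$.

\begin{theorem}[Moreno \cite{M}]\label{moreno}
Let $G=\Gamma=\ze^d$, $d\ge3$, with a gaussian or bounded environment. In the $L^2$ region, $q_N$ and $q_{N,M}$ converge in $L^1(Q)$ as $N,M\to\infty$. In particular, $Q_N$ converges in total variation.
\end{theorem}

The proof in \cite{M} uses a lower tail bound for $\log W_N$ and the local limit theorem of \cite{S,V}. On $\ze^d$, the latter is now known in the whole weak disorder region \cite{J2,JL3}. One could therefore guess that weak disorder is all that Theorem \ref{moreno} needs, at least when the space is homogeneous. Cosco, Seroussi and Zeitouni \cite{CSZ} have shown that several other properties of polymers on $\ze^d$ fail on irregular graphs or for biased walks. We show that Theorem \ref{moreno} can fail for the simple random walk on a transitive graph, at arbitrarily high temperature.

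We say that $Q_N$ is \emph{asymptotically singular} if $q_N\to0$ in $Q$-probability. The total variation distance from $Q_N$ to any fixed $Q'\ll Q$ then tends to $1$. In particular, no subsequence of $(Q_N)$ converges in total variation.

Fix an end of the $(b+1)$-regular tree, $b\ge2$, so that each vertex has one parent and $b$ children. The \emph{grandparent graph} is obtained by joining each vertex to its grandparent as well. Its automorphisms are those of the tree that fix the end \cite[Section 8.2]{LP}.

\begin{theorem}\label{example}
Let $G$ be the grandparent graph or the tree itself, and let $\Gamma$ be the group fixing the end. The $L^2$ region contains all small $\beta$. For every $\beta>0$ in the weak disorder region, $Q_N$ is asymptotically singular and
\[
\sigma(\beta):=\lim_{N\to\infty}\frac1N\,Q(q_N\log q_N)
\]
exists and is positive. Moreover, $c\beta^4\le\sigma(\beta)\le C\beta^4$ for small $\beta$, with constants $c,C>0$.
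\end{theorem}

To explain this example, we need the modular function
\[
\Delta(x,y)=|\Gamma_yx|/|\Gamma_xy|.
\]
It is $\Gamma$-invariant and satisfies $\Delta(x,y)\Delta(y,z)=\Delta(x,z)$. The mass transport principle (\cite{BLPS}, \cite[Section 8.2]{LP}) states that
\begin{equation}\label{mtp}
\sum_yF(o,y)=\sum_x\Delta(o,x)F(x,o)
\end{equation}
for every $F\ge0$ such that $F(\gamma x,\gamma y)=F(x,y)$ for all $\gamma\in\Gamma$. By linearity, it also applies to signed $F$ when the sums have finitely many terms. The group is \emph{unimodular} if $\Delta\equiv1$. The graph is called unimodular if its full automorphism group is, as happens for Cayley graphs and amenable graphs.

By (\ref{mtp}), $\hat p(x,y)=p(x,y)\Delta(x,y)$ is a transition kernel. We call the corresponding walk $\hat P_x$ the dual walk, and set
\[
\bW_n=\hat P_o\Big[\prod_{t=1}^n\xi(-t,\omega_t)\Big],\qquad \bW_\infty=\lim_n\bW_n,\qquad
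\tilde q_n=\xi(0,o)\bW_{n-1}.
\]
As in \cite{M}, let $Q_\infty$ be the law that has density $\tilde q_n$ on $\mathcal G_n=\sigma(\eta(t,\cdot):t>-n)$ for every $n\ge1$.

\begin{theorem}\label{limit}
For every pair $(G,\Gamma)$ and every $\beta>0$ in the weak disorder region,
\[
q_N\longrightarrow\xi(0,o)\bW_\infty,\qquad q_{N,M}\longrightarrow\xi(0,o)\bW_\infty W_\infty
\]
in $Q$-probability as $N,M\to\infty$. If $\bW_\infty>0$, which is always the case when $\Gamma$ is unimodular, both limits hold in $L^1(Q)$ and $Q_N\to Q_\infty$ in total variation. Otherwise $Q_N$ is asymptotically singular. In both cases,
\begin{equation}\label{half}
\lim_{k\to\infty}\ \sup_{N>k}\ \sup_{A\in\mathcal G_{N-k}}|Q_N(A)-Q_\infty(A)|=0.
\end{equation}
\end{theorem}

So the past of the particle looks like a polymer built on the dual walk. On the tree, the dual walk climbs along the line of ancestors of $o$, and its polymer is essentially one-dimensional. This is the mechanism behind Theorem \ref{example}.

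We next locate the transition. Define
\begin{gather*}
H_n(\beta)=-\sum_yQ\big[W_{0,n}(o,y)\log W_{0,n}(o,y)\big],\qquad h(\beta)=\lim_{n\to\infty}\frac{H_n(\beta)}n,\\
\ell=-\sum_yp(o,y)\log\Delta(o,y).
\end{gather*}
We will see that $h$ is well defined, continuous and non-increasing on $[0,\infty)$. The value $h(0)$ is the asymptotic entropy of the walk. Since $\sum_yp(o,y)\Delta(o,y)=1$, Jensen's inequality shows that $\ell>0$ exactly when $\Gamma$ is nonunimodular.

\begin{theorem}\label{threshold}
Let $\Gamma$ be nonunimodular. Then $h(0)\ge\ell$, and the following hold for $\beta>0$.
\begin{enumerate}
\item[(i)] Weak disorder holds if and only if $h(\beta)>0$.
\item[(ii)] In weak disorder, $\frac1NQ(q_N\log q_N)\to(\ell-h(\beta))^+$.
\item[(iii)] If $h(\beta)>\ell$, then $Q_N$ converges in total variation. If $0<h(\beta)<\ell$, or if $h(\beta)=\ell<h(0)$, then $Q_N$ is asymptotically singular.
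\item[(iv)] Assume that $\varphi(\infty)>\log D$, as for gaussian or uniform environments. Then the weak disorder region is a bounded interval $[0,\beta_c)$. The number $\beta_*=\max\{\beta\ge0:h(\beta)=\ell\}$ satisfies
\[
\varphi(\beta_c)-\varphi(\beta_*)\ge\ell,
\]
and $Q_N$ is asymptotically singular for $\beta_*<\beta<\beta_c$. If also $h(0)>\ell$, then $Q_N$ converges in total variation for $\beta<\beta_*$ and is asymptotically singular at $\beta_*$.
\end{enumerate}
\end{theorem}

Theorems \ref{limit} and \ref{threshold} give a characterization. \emph{When $\varphi(\infty)>\log D$, the conclusion of Theorem \ref{moreno} holds in the whole weak disorder region if and only if $\Gamma$ is unimodular.} For the standard gaussian law, the bound in (iv) reads $\beta_c^2-\beta_*^2\ge2\ell$. At the end of Section 2 we give graphs on which $\beta_*$ is positive and lies strictly inside the $L^2$ region.

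We make no claim about $Q_N$ in strong disorder. The case $h(\beta)=h(0)=\ell$ is not decided by (iii), although the criterion of Theorem \ref{limit} applies to it.

Let us mention related work. The role of the modular function in the point of view of a random walker is studied in \cite{LS,BC}. For random walks without disorder, the comparison of the entropy with that of the dual walk is due to Kaimanovich and Woess \cite{KW}. Hutchcroft \cite{H} showed that tilting by $\Delta$ separates critical points for percolation on nonunimodular graphs, and (iv) is a result of the same kind. Statement (i) is an analogue of the Kahane--Peyri\`ere criterion for cascades \cite{KP}. It differs from the situation on $\ze^d$, where $\beta_c$ belongs to the weak disorder region \cite{JL1}. The use of $n$-step point-to-point weights to compare polymers with cascades goes back to Comets and Vargas \cite{CV}.

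The theorems rest on two propositions. In the first, the reference kernel $r$ is either $p$ or $\hat p$, and $W$, $H_n$, $h$ are built on $r$. We write
\[
\nu_n(y)=\sum_xW_{0,n-1}(o,x)r(x,y),\qquad J_n=\sum_y\nu_n(y)^2.
\]

\begin{proposition}\label{entropy}
For $r\in\{p,\hat p\}$ the following hold, with $\beta>0$ in (b)--(d).
\begin{enumerate}
\item[(a)] The limit $h(\beta)$ exists and equals $\inf_nH_n(\beta)/n$. For $0\le\beta<\beta'$,
\[
0\le h(\beta)-h(\beta')\le\varphi(\beta')-\varphi(\beta),
\]
and the first inequality is strict if $h(\beta)<h(0)$.
\item[(b)] Under the law $W_n\,dQ$, the variable $\frac1n\log W_n$ converges in $L^1$ to the constant $(-h(\beta))^+$.
\item[(c)] If $h(\beta)>0$, then $W_\infty>0$ a.s. If $h(\beta)\le0$ and $h(\beta)<h(0)$, then $W_\infty=0$ a.s.
\item[(d)] We have $\sum_nJ_n<\infty$ a.s. If $W_\infty>0$ a.s., then $Q(W_\infty)=1$.
\end{enumerate}
\end{proposition}

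Outside this proposition and Section 3, unhatted symbols refer to $p$, and $\hat H_n$, $\hat h$ refer to $\hat p$.

\begin{proposition}\label{tree}
In the setting of Theorem \ref{example}, there are $c,C>0$ such that $c\beta^4\le-\hat h(\beta)\le C\beta^4$ for $0<\beta\le1$.
\end{proposition}

Section 2 derives the theorems from these propositions, which are proved in Section 3.

\section{Proof of Theorems 2, 3 and 4}

We start with the formula
\begin{equation}\label{density}
q_N=\sum_x\Delta(o,x)\frac{W_{-N,0}(x,o)}{W_{-N,0}(x)}.
\end{equation}
Take a bounded measurable $f\ge0$. Let $f_y(\eta)$ be the average of $f(\eta(\cdot,\gamma\,\cdot))$ over the $\gamma$ with $\gamma o=y$. The function $F(x,y)=Q[\mu^x_{-N,0}(\omega_N=y)f_y]$ is $\Gamma$-invariant, and $Q_N(f)=\sum_yF(o,y)$ by a time shift. By (\ref{mtp}), $Q_N(f)$ is the $Q$-integral of $f_o$ times the right side of (\ref{density}). That expression and $Q$ are both $\Gamma_o$-invariant, so $f_o$ may be replaced by $f$. This proves (\ref{density}). In the same way,
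\[
q_{N,M}=\sum_x\Delta(o,x)\frac{W_{-N,0}(x,o)\,W_M}{W_{-N,M}(x)}.
\]
The nonzero values of $p_N$ are at least $D^{-N}$, so
\begin{equation}\label{bounded}
q_N\le D^N\sum_xp_N(o,x)\Delta(o,x)=D^N.
\end{equation}
Finally, reversing paths and using the symmetry of $p$, we get
\begin{equation}\label{reverse}
\Delta(o,y)W_{-n,0}(y,o)=\xi(0,o)\,\overleftarrow\nu_{\!n}(y),
\end{equation}
where $\overleftarrow\nu_{\!n}$ is $\nu_n$ for the kernel $\hat p$ and the environment $\eta(-t,x)$. The sum of (\ref{reverse}) over $y$ is $\tilde q_n$.

\vspace{2ex}

\noindent\textsc{Proof of Theorem \ref{limit}:} We first shorten the denominator, a device used for the central limit theorem in \cite{CY,L2}. The ratio $W_N/W_k$ has mean one, so in weak disorder
\[
\varepsilon_k:=\sup_{N\ge k}Q\Big|1-\frac{W_N}{W_k}\Big|\le2\,Q\Big[\Big(1-\inf_{N\ge k}\frac{W_N}{W_k}\Big)^+\Big]\longrightarrow0.
\]
For $N>k$, put $n=N-k$ and
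\[
q_N^{(k)}=\sum_x\Delta(o,x)\frac{W_{-N,0}(x,o)}{W_{-N,-n}(x)}.
\]
The triangle inequality and (\ref{mtp}) give
\begin{equation}\label{short}
\begin{split}
Q|q_N-q_N^{(k)}|&\le Q|1-W_N/W_k|\le\varepsilon_k,\\
Q|q_{N,M}-q_N^{(k)}W_M|&\le Q|1-W_{N+M}/W_k|\le\varepsilon_k.
\end{split}
\end{equation}
Decomposing at time $-n$ and using (\ref{reverse}), we find
\[
q_N^{(k)}=\xi(0,o)\sum_y\overleftarrow\nu_{\!n}(y)g(y),\qquad
g(y)=\sum_x\Delta(y,x)\frac{W_{-N,-n}(x,y)}{W_{-N,-n}(x)}.
\]
The field $g$ is independent of $\mathcal G_n$. Each $g(y)$ has the law of $q_k$, so it has mean one and is at most $D^k$. Also, $g(y)$ and $g(y')$ are independent when $y$ and $y'$ are at distance more than $4k$. Hence
\begin{equation}\label{cond}
Q(q_N^{(k)}\mid\mathcal G_n)=\tilde q_n,\qquad
\mathrm{Var}(q_N^{(k)}\mid\mathcal G_n)\le C_k\,\xi(0,o)^2\sum_y\overleftarrow\nu_{\!n}(y)^2.
\end{equation}

By Proposition \ref{entropy}(d) for $\hat p$, the last sum tends to zero a.s. So, for fixed $k$, $q_N^{(k)}\to\xi(0,o)\bW_\infty$ in probability. Letting $k\to\infty$ in (\ref{short}) gives both limits in probability. If $\bW_\infty>0$, both limits have mean one by Proposition \ref{entropy}(d) and independence, and Scheff\'e's lemma gives convergence in $L^1$. If $\Gamma$ is unimodular, then $\hat p=p$, so $\bW_\infty$ has the law of $W_\infty$ and is positive. Finally, (\ref{half}) follows from (\ref{short}) and the identity in (\ref{cond}). $\square$

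\vspace{2ex}

\noindent\textsc{Proof of Theorem \ref{threshold}:} The key identity is
\begin{equation}\label{duality}
\hat h(\beta)=h(\beta)-\ell\qquad\text{for all }\beta\ge0.
\end{equation}
The point-to-point partition function of the dual walk is $\Delta(o,y)W_{0,n}(o,y)$. With $F(x,y)=-Q[W_{0,n}(x,y)\log W_{0,n}(x,y)]$, this gives
\[
\hat H_n=\sum_y\Delta(o,y)F(o,y)-\sum_y\Delta(o,y)p_n(o,y)\log\Delta(o,y).
\]
Reversing the order of the times $1,\dots,n-1$ shows that $W_{0,n}(x,y)$ and $W_{0,n}(y,x)$ have the same law. So $F$ is symmetric, and the first sum equals $H_n$ by (\ref{mtp}). Again by (\ref{mtp}), the second sum equals $\sum_yp_n(o,y)\log\Delta(y,o)=n\ell$. This proves (\ref{duality}). Since $\hat h(0)\ge0$, we get $h(0)\ge\ell>0$.

Statement (i) is now Proposition \ref{entropy}(c) for $p$. Statement (iii) follows from (i), Theorem \ref{limit}, (\ref{duality}) and Proposition \ref{entropy}(c) for $\hat p$.

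For (ii), let $\sigma=(\ell-h(\beta))^+$ and $d\tilde Q_N=\tilde q_N\,dQ$. By Proposition \ref{entropy}(b) for $\hat p$, we have $\frac1N\log\tilde q_N\to\sigma$ in $\tilde Q_N$-probability. Split (\ref{density}) according to whether $W_{-N,0}(x)\ge1/K$. By (\ref{mtp}), every event $A$ satisfies
\[
Q_N(A)\le K\tilde Q_N(A)+Q(W_N<1/K).
\]
In weak disorder, the last term is small uniformly in $N$ when $K$ is large. Therefore $\tilde Q_N(A_N)\to0$ implies $Q_N(A_N)\to0$. We also have
\[
Q_N(q_N<e^{-\varepsilon N}\tilde q_N)\le e^{-\varepsilon N},\qquad
\tilde Q_N(q_N>e^{\varepsilon N}\tilde q_N)\le e^{-\varepsilon N}.
\]
It follows that $\frac1N\log q_N\to\sigma$ in $Q_N$-probability. These variables are uniformly integrable, by (\ref{bounded}) and the bound $Q_N(\log q_N<-s)\le e^{-s}$. This proves (ii).

For (iv), note that $h(\beta)\le H_1(\beta)=\log D-\varphi(\beta)$, which is negative for large $\beta$. By Proposition \ref{entropy}(a), $h$ has a unique zero $\beta_c$, the number $\beta_*$ is well defined, and
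\[
\ell=h(\beta_*)-h(\beta_c)\le\varphi(\beta_c)-\varphi(\beta_*).
\]
If $h(0)>\ell$, the strict inequality in Proposition \ref{entropy}(a) shows that $h>\ell$ on $[0,\beta_*)$. The claims now follow from (i) and (iii). $\square$

\vspace{2ex}

\noindent\textsc{Proof of Theorem \ref{example}:} For any nonunimodular $\Gamma$, Jensen's inequality gives $\rho:=\sum_yp(o,y)\Delta(o,y)^{1/2}<1$. Moreover,
\[
u(t)=p_{2t}(o,o)\le\sum_yp_{2t}(o,y)\Delta(o,y)^{1/2}=\rho^{2t}.
\]
By (\ref{L2}), the $L^2$ region contains every $\beta$ such that
\begin{equation}\label{L2rho}
(1+\chi)\rho^2<1.
\end{equation}
In our example $\Delta(x,y)=b$ when $y$ is the parent of $x$, so $\Gamma$ is nonunimodular and (\ref{L2rho}) holds for small $\beta$. By Proposition \ref{tree} and monotonicity, $\hat h(\beta)<0$ for every $\beta>0$, that is, $h(\beta)<\ell$. In weak disorder, Theorem \ref{threshold} gives asymptotic singularity and $\sigma(\beta)=-\hat h(\beta)$. The bounds on $\sigma$ are those of Proposition \ref{tree}. $\square$

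\vspace{2ex}

\noindent\textsc{A transition inside the $L^2$ region.} Let $a>b\ge2$. Take two trees with a fixed end, with $a$ and $b$ children per vertex. Let $L$ and $L'$ be their level functions, which vanish at the roots and increase by one from child to parent. The Diestel--Leader graph has vertices $(x,x')$ with $L(x)+L'(x')=0$, and two vertices are adjacent when both coordinates are. Its automorphism group $\Gamma$ consists of the pairs of end-fixing automorphisms that preserve this vertex set \cite{BNW}.

Each vertex has $b$ neighbors with larger $L$ and $a$ with smaller $L$. The modular function is $\Delta(o,(x,x'))=(a/b)^{L(x)}$. With $v=(a-b)/(a+b)$, we get
\[
\ell=v\log(a/b),\qquad\rho^2=4ab/(a+b)^2,
\]
and $L$ has drift $v$ under the dual walk. A vertex $y$ with $L=k\ge0$ has a $\Gamma_o$-orbit of size at least $b^k$, as one sees by moving its second coordinate. So $\hat p_n(o,y)\le b^{-k}$, and hence $\hat h(0)\ge v\log b>0$.

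Take the standard gaussian environment. Proposition \ref{entropy}(a) and (\ref{duality}) give
\[
v\log b-\beta^2/2\le\hat h(\beta)\le\log(a+b)-\ell-\beta^2/2.
\]
Thus $\beta_*^2\to2\log b$ as $a\to\infty$. On the other hand, (\ref{L2rho}) holds for $\beta^2<\log((a+b)^2/4ab)$, and this bound tends to infinity. For instance, when $a=100$ and $b=2$, we have $1.33<\beta_*^2<1.74$, and the $L^2$ region contains $\{\beta^2<2.56\}$. In this region, the conclusion of Theorem \ref{moreno} holds exactly for $\beta<\beta_*$.

\section{Entropy inequalities}

In this section, $W$, $H_n$ and $h$ are built on a kernel $r\in\{p,\hat p\}$. We begin with a martingale lemma, which contains Proposition \ref{entropy}(d). Its first assertion is a form of the overlap criterion of \cite{CSY}. The moment bound is due to Junk \cite{J1} for bounded environments on $\ze^d$, and was extended to general environments in \cite{JL2}. We include a proof along Junk's lines, since our graph is different.

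\begin{lemma}\label{mart}
For $\beta>0$, $\sum_nJ_n<\infty$ a.s. If $W_\infty>0$ a.s., then $Q(W_\infty)=1$ and $\sup_nQ(W_n^{1+\varepsilon})<\infty$ for some $\varepsilon>0$.
\end{lemma}

\noindent\textsc{Proof:} We have $W_j-W_{j-1}=\sum_y\nu_j(y)(\xi(j,y)-1)$. Given $\mathcal F_{j-1}$, this increment has second moment $\chi J_j$ and fourth moment at most $CJ_j^2\le CW_{j-1}^2J_j$. Let $K\ge1$ and $\tau=\inf\{n:W_n>K\}$. Then
\begin{align*}
Q(W_{\tau\wedge n}^4)&\le8K^4+8\,Q\sum_{j\le\tau\wedge n}(W_j-W_{j-1})^4\\
&\le8K^4+C'K^2\,Q(W_{\tau\wedge n}^2)\le8K^4+C'K^2\,Q(W_{\tau\wedge n}^4)^{1/2}.
\end{align*}
So the stopped martingale is bounded in $L^4$. In particular, $Q\sum_{j\le\tau}J_j<\infty$. Since $\sup_nW_n<\infty$ a.s.\ and $K$ is arbitrary, $\sum_jJ_j<\infty$ a.s.

By transitivity, $Q(W_\infty\mid\mathcal F_n)=W_nQ(W_\infty)$. If $W_\infty>0$, the martingale is therefore uniformly integrable, and $Q(W_\infty)=1$. For large $K$ we then have
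\[
Q(W_\tau;\tau<\infty)=Q(W_\infty;\tau<\infty)<1.
\]
By the $L^4$ bound and dominated convergence, $\kappa:=Q(W_\tau^{1+\varepsilon};\tau<\infty)<1$ for some $\varepsilon>0$. Given $\mathcal F_j$, the ratio $W_n/W_j$ is a convex combination of copies of $W_{n-j}$. By Jensen's inequality,
\[
Q(W_n^{1+\varepsilon})\le K^{1+\varepsilon}+\sum_{j\le n}Q(W_j^{1+\varepsilon};\tau=j)\,Q(W_{n-j}^{1+\varepsilon})
\le K^{1+\varepsilon}+\kappa\,Q(W_n^{1+\varepsilon}).
\]
This gives the moment bound. $\square$

\vspace{2ex}

\noindent\textsc{Proof of Proposition \ref{entropy}:} We use the spine representation of the size-biased environment, as in \cite{Bi}. Under $\PP$, the path $X$ is an $r$-walk started at $o$. Given $X$, the environment has independent coordinates, and the law at each site $(t,X_t)$, $t\ge1$, is tilted by $\xi(t,X_t)$. On $\mathcal F_n$, the environment then has law $W_n\,dQ$. Put
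\[
A_{m,n}=\log W_{m,n}(X_m,X_n),\qquad\text{so that}\qquad\EE A_{0,n}=-H_n(\beta).
\]

\smallskip
\noindent\emph{Step 1: existence of $h$.} We have $A_{l,n}\ge A_{l,m}+A_{m,n}$ for $l\le m\le n$. By $\Gamma$-invariance, the array $(A_{m+i,m+j})_{0\le i\le j}$ has a law that does not depend on $m$. It is also independent of the path and the environment up to time $m$. The variables are integrable, and
\[
\EE A_{0,n}\le\log\EE W_n=\log Q(W_n^2)\le n\log(1+\chi).
\]
The subadditive ergodic theorem \cite{Li} gives
\begin{equation}\label{kingman}
-\frac1nA_{0,n}\longrightarrow h(\beta)=\lim_n\frac{H_n(\beta)}n=\inf_n\frac{H_n(\beta)}n\qquad\PP\text{-a.s.}
\end{equation}

\smallskip
\noindent\emph{Step 2: proof of (b) and of the first half of (c).} Decompose a path according to the last time $k\le n$ at which it meets $X$. This gives
\[
W_n=\sum_{k=0}^ne^{A_{0,k}}R_{k,n},
\]
where $R_{k,n}$ is the contribution to $W_{k,n}(X_k)$ of the paths that avoid $X$ after time $k$. Given $X$, the sequence $(R_{k,n})_{n\ge k}$ involves only untilted weights, and it is a nonnegative supermartingale starting from $1$. Thus $\PP(\sup_nR_{k,n}>s)\le1/s$. By the Borel--Cantelli lemma, there is an a.s.\ finite $\Xi$ such that, for all $n$,
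\begin{equation}\label{sandwich}
e^{A_{0,n}}\le W_n\le\Xi\sum_{k=0}^n(1+k^2)e^{A_{0,k}}.
\end{equation}
We also have, for $s>0$,
\begin{equation}\label{tails}
\PP(W_n<e^{-s})\le e^{-s},\qquad\PP(W_n>e^s)\le e^{-s}(1+\chi)^n.
\end{equation}
The first bound implies that $\liminf\frac1n\log W_n\ge0$ a.s. With (\ref{kingman}) and (\ref{sandwich}), we get $\frac1n\log W_n\to(-h(\beta))^+$ a.s. The bounds (\ref{tails}) give uniform integrability, and (b) follows.

If $h(\beta)>0$, then $\sup_nW_n<\infty$ $\PP$-a.s.\ by (\ref{sandwich}). Since $Q(W_n;W_n>K)=\PP(W_n>K)$, the martingale is uniformly integrable under $Q$. Hence $W_\infty>0$ $Q$-a.s.

\smallskip
\noindent\emph{Step 3: a loss of entropy forces overlap with the spine.} Fix $n$ and $\beta>0$, and let $Y_t=\log\xi(t,X_t)$ for $1\le t\le n$. These variables are i.i.d., and independent of $X$ and of the weights off the spine. With the latter frozen, $A_{0,n}=A(Y)$ is a convex function of $Y$. Its derivative $\alpha_t=\partial_tA(Y)\in[0,1]$ is the probability that the polymer from $(0,o)$ to $(n,X_n)$ visits $(t,X_t)$.

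Let $\alpha_t^0$ be the value of $\alpha_t$ when $Y_t$ is set to zero. It is independent of $Y_t$. Since $\alpha_t=e^{Y_t}\alpha_t^0/(e^{Y_t}\alpha_t^0+1-\alpha_t^0)$, we have
\begin{equation}\label{alpha}
e^{-|Y_t|}\alpha_t^0\le\alpha_t\le e^{|Y_t|}\alpha_t^0.
\end{equation}
Put $B_n=\sum_{t\le n}\EE\alpha_t^0$. Let $Y^0$ be an independent i.i.d.\ sequence with the untilted law of $\log\xi$. Replacing $Y$ by $Y^0$ produces an environment of law $Q$, independent of $X$. By Jensen's inequality,
\[
\EE A(Y^0)\le\EE\log r_n(o,X_n)=-H_n(0).
\]
Convexity and (\ref{alpha}) now give
\begin{equation}\label{overlap}
H_n(0)-H_n(\beta)\le\EE[A(Y)-A(Y^0)]\le\sum_t\EE[\alpha_t(Y_t-Y_t^0)]\le C_1B_n,
\end{equation}
where $C_1=\EE[e^{|Y_1|}|Y_1-Y_1^0|]<\infty$.

\smallskip
\noindent\emph{Step 4: end of the proof of (a).} The exponential moments allow us to differentiate $H_n$ under the expectation. We find
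\[
-H_n'(\beta)=\sum_t\EE\big[(\eta(t,X_t)-\lambda'(\beta))A_{0,n}\big]=\frac1\beta\sum_t\mathrm{Cov}(Y_t,A(Y)).
\]
Let $\bar Y$ be an independent copy of $Y$, and let $Y^{(t)}$ be $Y$ with $Y_t$ replaced by $\bar Y_t$. Then
\[
\mathrm{Cov}(Y_t,A(Y))=\EE\big[(\bar Y_t-Y_t)^+\big(A(Y^{(t)})-A(Y)\big)\big].
\]
When $\bar Y_t>Y_t$, the last difference lies between $\alpha_t(\bar Y_t-Y_t)$ and $\bar Y_t-Y_t$. Using (\ref{alpha}), (\ref{overlap}) and $\mathrm{Var}(Y_t)=\beta^2\lambda''(\beta)=\beta\varphi'(\beta)$, we obtain $H_n'\le0$ and
\[
c(\beta)\big(H_n(0)-H_n(\beta)\big)\le-H_n'(\beta)\le n\varphi'(\beta).
\]
Here
\[
c(\beta)=\frac{\EE\big[e^{-|Y_1|}((\bar Y_1-Y_1)^+)^2\big]}{\beta\,C_1}
\]
is positive and does not depend on $n$. Integrating over $[\beta,\beta']$, dividing by $n$ and letting $n\to\infty$ proves (a).

\smallskip
\noindent\emph{Step 5: second half of (c).} Suppose that $h(\beta)<h(0)$ and that $W_\infty>0$ a.s. We show that $h(\beta)>0$. The idea is to raise the weights on the spine by a small amount, with a gain that is linear and a cost that is quadratic.

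Let $0<\delta<1$. Independently for each $t$, set $Y_t'=\max(Y_t,\bar Y_t)$ with probability $\delta$, and $Y_t'=Y_t$ otherwise. The law of the maximum has a density in $[0,2]$ with respect to that of $Y_t$. So the law of $Y_t'$ has a density in $[1-\delta,1+\delta]$, and its relative entropy is at most $\delta^2$. With $\varepsilon$ from Lemma \ref{mart},
\[
\EE e^{\varepsilon A(Y)}=\sum_yQ\big[W_{0,n}(o,y)^{1+\varepsilon}\big]\le Q(W_n^{1+\varepsilon})\le C.
\]
The entropy inequality therefore gives
\[
\varepsilon\,\EE A(Y')\le n\delta^2+\log C.
\]
On the other hand, by convexity and (\ref{alpha}),
\[
\EE A(Y')\ge\EE A(Y)+\delta\sum_t\EE[\alpha_t(\bar Y_t-Y_t)^+]\ge-H_n(\beta)+c_2\delta B_n,
\]
where $c_2=\EE[e^{-|Y_1|}(\bar Y_1-Y_1)^+]>0$. Combine the two bounds with (\ref{overlap}), divide by $n$ and let $n\to\infty$. We obtain
\[
h(\beta)\ge\frac{c_2}{C_1}\big(h(0)-h(\beta)\big)\,\delta-\frac{\delta^2}\varepsilon.
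\]
The right side is positive for small $\delta$. $\square$

\vspace{2ex}

\noindent\textsc{Proof of Proposition \ref{tree}:} Here $r=\hat p$, and constants do not depend on $\beta\in(0,1]$. By Proposition \ref{entropy}(b), it suffices to show that $\lim_n\frac1n\EE\log W_n$ lies between $c\beta^4$ and $C\beta^4$.

Let $L$ be the level function of the tree, so that $\Delta(o,x)=b^{L(x)}$. Then $L_t=L(X_t)$ is a random walk on $\ze$ with bounded, non-constant steps. By (\ref{mtp}), its drift is $v=\ell/\log b>0$.

For the upper bound, note that
\[
\sum_y\hat p_t(o,y)^2\le\max_i\PP(L_t=i)\le Ct^{-1/2}.
\]
Formula (\ref{L2}) also holds for $\hat p$. It gives, for $s>0$,
\[
Q(W_n^2)\le e^{sn}\sum_{k\ge0}\Big(C\chi\sum_{t\ge1}t^{-1/2}e^{-st}\Big)^k\le e^{sn}\sum_{k\ge0}\big(C'\chi s^{-1/2}\big)^k.
\]
Take $s=(2C'\chi)^2$, which is $O(\beta^4)$. Then $\EE\log W_n\le\log Q(W_n^2)\le sn+\log2$.

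The lower bound adapts to relative entropy the coarse-graining that Lacoin \cite{L1} used in dimension $1+1$. Let $o=o_0,o_1,o_2,\dots$ be the ancestors of $o$. Each step of $X$ goes to an ancestor or to a descendant. By induction, $X_t$ is a descendant of $o_i$, or $o_i$ itself, for $i=\max_{s\le t}L_s$. So $X_t=o_{L_t}$ whenever $L_t$ is at its running maximum. By reversal of the increments, this has probability at least
\[
c_0:=\PP(L_s\ge0\text{ for all }s)>0.
\]

Let $n=km$. For $z=(z_0,\dots,z_{k-1})\in\ze^k$ with $z_0=0$, define the tube
\[
T(z)=\bigcup_{j<k}\big\{(t,o_i):\ i\ge0,\ jm<t\le(j+1)m,\ |i-vt-z_j\sqrt m|\le R\sqrt m\big\}.
\]
For $R\ge1$ it has at most $3Rn\sqrt m$ sites. Let $\zeta_j=\lfloor(L_{jm}-vjm)/\sqrt m\rfloor$. By Chebyshev's inequality, we can fix $R$, independent of $k$ and $m$, such that
\begin{equation}\label{intube}
\PP\big((t,X_t)\in T(\zeta)\big)\ge c_0/2\qquad\text{for }1\le t\le n.
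\end{equation}
The weights $\pi(z)=\prod_{j=1}^{k-1}\frac13\,2^{-|z_j-z_{j-1}|}$ sum to one. Since $\EE|\zeta_j-\zeta_{j-1}|\le C$, we have $\EE\log\pi(\zeta)\ge-Ck$. For $0<\delta\le1$, put
\[
U(z)=\sum_{(t,x)\in T(z)}\big(\delta\eta(t,x)-\lambda(\delta)\big),\qquad S=\sum_z\pi(z)e^{U(z)}.
\]
Then $\EE(S/W_n)=Q(S)=1$, and Jensen's inequality gives
\[
\EE\log W_n\ge\EE\log S\ge\EE U(\zeta)-Ck.
\]

Given $X$, each site of $T(\zeta)$ contributes $\delta\lambda'(0)-\lambda(\delta)\ge-C\delta^2$ to the mean of $U(\zeta)$. A site on the spine contributes an additional $\delta(\lambda'(\beta)-\lambda'(0))\ge c\delta\beta$. By (\ref{intube}),
\[
\frac1n\EE\log W_n\ge c\,\delta\beta-C\delta^2\sqrt m-\frac Cm.
\]
Choose $\delta$ to be a small multiple of $\beta/\sqrt m$. The right side is then at least $c'\beta^2m^{-1/2}-C/m$. For $m=\lceil(2C/c')^2\beta^{-4}\rceil$, this is at least $c''\beta^4$. Letting $k\to\infty$ completes the proof. $\square$

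\end{document}
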